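# Twin-FedKL: Reducing the Cost of Data Heterogeneity in Federated Reinforcement Learning to Second Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Federated Reinforcement Learning (FRL), agents with different environments train one policy to maximize their average return. The FedKL theorem of Xie and Song guarantees that this return never decreases, but not that it becomes large. Later guarantees for the same objective give either stationarity or an optimality gap of first order in the heterogeneity. We show that the correct order is two. We define a heterogeneity level $\Gamma$ as the product of a deviation in where the agents go and a deviation in what they earn. We then give a policy-averaging algorithm with a Kullback–Leibler (KL) penalty that, on every tabular system, improves monotonically, converges to a stationary point of the global objective, and is within $O(\Gamma)+\varepsilon$ of optimal after $O((1-\gamma)^{-3}\varepsilon^{-1}\log|\mathcal A|)$ rounds. No coverage assumption is needed, and the benchmark may be history-dependent. Finally, we prove that a gap of $\Gamma/324$ is NP-hard to achieve, even with two agents, two actions and arbitrarily small heterogeneity. For discount factors $\gamma\ge1/2$, this determines the cost of heterogeneity up to a universal constant.

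## I. Introduction

Federated Learning lets several devices train a common model while their data stay local. In FRL the model is a policy, and each agent collects data from its own Markov Decision Process (MDP). When these MDPs differ, an update that helps one agent may hurt the others. A basic question is how much return must be lost for this reason.

Xie and Song [1] studied this heterogeneity through penalized local objectives. Their main result is that averaging the maximizers of objectives with a total variation (TV) penalty never decreases the global return. They also show that every limit point maximizes its own penalized local objectives. There is no rate and no comparison with the optimal policy.

Subsequent work follows two lines. The first seeks stationary points: Wang et al. [2] reach them at explicit rates under arbitrary heterogeneity. The second bounds the optimality gap. Jin et al. [3] compare the system with the MDP that has the averaged dynamics, with an error linear in the heterogeneity. Their bound for federated policy gradient and the bound of [4] for federated policy iteration are linear as well. Labbi et al. [5] prove that federated softmax policy gradient reaches accuracy $\varepsilon$, above a heterogeneity floor, with $O(1/\varepsilon)$ rounds and $O(1/(N\varepsilon^3))$ samples for $N$ agents. They assume a fully supported initial distribution, and obtain faster rates for an entropy-regularized objective. Their unregularized benchmark is the average of the individually optimal returns, which a common policy can in general match only to first order.

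On the negative side, exact maximization of the average return is NP-hard [6], [7]. Approximation is also hard for many MDPs with unrestricted differences [8]. These results do not say what is achievable at a given level of heterogeneity.

This paper answers that question. Its contributions are the following.

- We define a second-order heterogeneity level $\Gamma$ and prove that solving the averaged MDP loses at most $4\Gamma$ (Theorem 1). If only the transitions differ, by $\epsilon$ in TV distance, the loss is $O(\epsilon^2/(1-\gamma)^3)$, compared with the earlier $O(\epsilon/(1-\gamma)^2)$. The new order is smaller whenever the earlier bound is nontrivial.
- We prove that plain averaging of KL-penalized local policies reaches a gap of $12\Gamma$ at rate $O(1/T)$, with linear speedup under sampling (Theorem 2). Our main result, Theorem 3, combines this bound with monotonic improvement and convergence of the whole policy sequence.
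- We prove matching lower bounds (Theorem 4). We also show that stationarity alone cannot give a second-order gap (Proposition 1).

## II. Preliminaries

### A. Federated Reinforcement Learning

There are $N$ agents with weights $q_n>0$ summing to one. They share finite sets $\mathcal S$ and $\mathcal A$ of states and actions, and a discount factor $\gamma\in(0,1)$. Write $H=1/(1-\gamma)$. Agent $n$ has initial distribution $\mu_n$, transition kernel $P_n$ and reward $R_n(s,a)\in[0,1]$. The local and global objectives are

$$
\eta_n(\pi)=\mathbb E_{\pi,\mu_n,P_n}\sum_{t\ge0}\gamma^tR_n(s_t,a_t),\qquad \eta(\pi)=\sum_nq_n\eta_n(\pi).
$$

Policies are stationary and randomized unless stated otherwise, and $\eta^*_{\rm st}$ is the maximum of $\eta$ over them. We let $\eta^*\ge\eta^*_{\rm st}$ be the supremum over policies that may depend on all past states and actions. A policy is *positive* if $\pi(a|s)>0$ for all $s,a$.

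We write $V_n^\pi$, $Q_n^\pi$ and $A_n^\pi=Q_n^\pi-V_n^\pi$ for the value, action-value and advantage functions of agent $n$. Its visitation frequency is $\rho_n^\pi(s,a)=\sum_t\gamma^t\Pr(s_t=s,a_t=a)$, which has total mass $H$ and state marginal $\rho_n^\pi(s)$.

### B. Policy Gradient Methods

Define

$$
g^\pi(s,a)=\frac1H\sum_nq_n\,\rho_n^\pi(s)A_n^\pi(s,a).\tag{1}
$$

By the policy gradient theorem [9], the derivative of $\eta$ at $\pi$ in the direction $\pi'-\pi$ is $H\sum_{s,a}\pi'(a|s)g^\pi(s,a)$. Hence $\pi$ is a *stationary point* of $\eta$, meaning that no feasible direction has positive derivative, exactly when $g^\pi\le0$.

The local objective of [1] is

$$
\mathbb A_n-(\alpha+\beta)T_n-\delta\max_sD(s).\tag{2}
$$

Here $D(s)=D_{TV}(\pi(\cdot|s)\|\pi'(\cdot|s))$, $T_k=\sum_s\rho_k^\pi(s)D(s)$, and $\mathbb A_k=\sum_{s,a}\rho^\pi_k(s)\pi'(a|s)A^\pi_k(s,a)$. With $c_k=4\gamma H^2\|A_k^\pi\|_\infty$, the coefficients are $\beta=\sum_kq_kc_k$ and $\delta=\sum_kq_kc_k\sum_s|\rho_k^\pi(s)-\rho_n^\pi(s)|$. By [1, Theorem 1], the coefficient $\alpha$ satisfies $\mathbb A_n-\alpha T_n\le\sum_kq_k\mathbb A_k$.

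**Remark 1.** A stronger theorem needs a different penalty. We have $\sum_kq_kc_kT_k\le\beta T_n+\delta\max_sD(s)$ and $\mathbb A_k\le2\|A_k^\pi\|_\infty T_k$. Therefore (2) is at most

$$
(2-4\gamma H^2)\sum_kq_k\|A_k^\pi\|_\infty T_k .
$$

Suppose that all states are reachable, as in [1], and that some advantage is nonzero. For $\gamma>2-\sqrt3$, this bound is negative at every $\pi'\ne\pi$, while (2) vanishes at $\pi'=\pi$. So exact maximization of (2) never leaves the initial policy. This observation does not apply to the practical version of FedKL, whose coefficients are tuned.

## III. Data Heterogeneity and Its Second-Order Impact

We first define the heterogeneity level and then use it to compare the global objective with a single MDP.

### A. Level of Heterogeneity

Following [3], [6], the *mean MDP* has $\bar\mu=\sum_nq_n\mu_n$, $\bar P=\sum_nq_nP_n$ and $\bar R=\sum_nq_nR_n$. A bar marks any quantity computed in this MDP. Its optimal value function is $\bar V^*$, and $\bar\eta^*=\langle\bar\mu,\bar V^*\rangle$. The deviations of agent $n$ are

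$$
\epsilon_n^\mu=D_{TV}(\mu_n\|\bar\mu),\quad
\epsilon_n^P=\max_{s,a}D_{TV}\big(P_n(\cdot|s,a)\|\bar P(\cdot|s,a)\big),\quad
\epsilon_n^R=\|R_n-\bar R\|_\infty .
$$

**Definition 1** (Level of heterogeneity). Let

$$
x_n=\min\{1,\ \epsilon_n^\mu+\gamma H\epsilon_n^P\},\qquad y_n=\epsilon_n^R+\gamma H\epsilon_n^P .
$$

The heterogeneity level of the system is

$$
\Gamma=H\sum_nq_n\,x_ny_n .
$$

The factor $x_n$ bounds how differently agent $n$ moves, and $y_n$ bounds how differently it values one step. The usual simulation argument [10] gives the first-order error $H\sum_nq_ny_n$, which is never smaller than $\Gamma$.

### B. Connection between the Global Objective and the Mean MDP

**Theorem 1.** *Every stationary policy $\pi$ satisfies $|\eta(\pi)-\bar\eta(\pi)|\le2\Gamma$. Moreover, $\eta^*\le\bar\eta^*+2\Gamma$. Consequently,*

$$
\eta^*-\eta(\pi)\le\bar\eta^*-\bar\eta(\pi)+4\Gamma .
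$$

See Appendix A for the proof. The one-step errors of the agents average to zero, so they matter only through their correlation with the visitation frequencies. A related cancellation underlies the second-order approximation of the bias of estimated value functions by Mannor et al. [11].

**Remark 2.** If only the transitions differ, then $\Gamma\le\gamma^2H^3\sum_nq_n(\epsilon_n^P)^2$. If the transitions agree, then $\Gamma=H\sum_nq_n\epsilon_n^\mu\epsilon_n^R$. Theorem 1 also sharpens the guarantee of any method that solves the mean MDP, such as QAvg [3].

A guarantee of stationarity, as in [2], does not imply a bound of this order.

**Proposition 1.** *For every $\epsilon\in(0,1/6]$ there is a system with two agents, three states, $\gamma=1/2$ and $\Gamma=3\epsilon^2/2$ in which a strict local maximizer $\pi$ of $\eta$ has $\eta^*_{\rm st}-\eta(\pi)\ge\epsilon/8$.*

The example is in Appendix B. It is the reason that our monotone algorithm is allowed to make occasional large moves.

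## IV. The Proposed Algorithm: Twin-FedKL

The algorithm maintains two policies. An *exploring policy* $\sigma^t$ secures near-optimality, and a *deployed policy* $\pi^t$ secures monotonicity. Both use the linear aggregation of [1].

### A. The Local Objective

Fix $\lambda=1/(4H^2)$. For a positive policy $\pi$ and state weights $\omega(s)\in[0,1]$, agent $n$ maximizes over $\pi'$

$$
h_n(\pi';\pi,\omega)=\sum_s\Big[\omega(s)\sum_a\pi(a|s)A_n^\pi(s,a)\log\frac{\pi'(a|s)}{\pi(a|s)}-\frac1\lambda D_{KL}\big(\pi(\cdot|s)\|\pi'(\cdot|s)\big)\Big].
$$

This equals $\lambda^{-1}\sum_{s,a}\pi\,(1+\lambda\omega A_n^\pi)\log(\pi'/\pi)$. By Gibbs' inequality, its unique maximizer is

$$
\pi'(a|s)=\pi(a|s)\big(1+\lambda\,\omega(s)A_n^\pi(s,a)\big).\tag{3}
$$

This is a positive policy, because $A_n^\pi(s,\cdot)$ has mean zero under $\pi$ and $|\lambda A_n^\pi|\le1/4$.

Up to the state weights, $h_n$ is the single-agent surrogate of Vaswani et al. [12], and (3) is the update studied by Asad et al. [13]. Unlike (2), it uses no information about the other agents.

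### B. The Exploring Policy

Start from the uniform policy $\sigma^0$, take $\omega\equiv1$, and average the local maximizers:

$$
\sigma^{t+1}(a|s)=\sigma^t(a|s)\Big(1+\lambda\sum_nq_nA_n^{\sigma^t}(s,a)\Big).\tag{4}
$$

This step can also be run from samples. A *rollout* starts at $(s,a)$, follows $\sigma^t$, stops at an independent time $J$ with $\Pr(J=j)=(1-\gamma)\gamma^j$, and returns $HR_n(s_J,a_J)$. It is an unbiased estimate of $Q_n^{\sigma^t}(s,a)$ with values in $[0,H]$. In the sampled version, each agent averages $B$ rollouts for each pair $(s,a)$ to form $\tilde Q_n$, with all rollouts independent given $\sigma^t$. It then replaces $A_n^{\sigma^t}(s,a)$ by $\tilde Q_n(s,a)-\sum_b\sigma^t(b|s)\tilde Q_n(s,b)$.

**Theorem 2.** *For every system and every $T\ge1$, the sampled version of (4) satisfies*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\big[\eta^*-\eta(\sigma^t)\big]\le12\,\Gamma+\frac{8H^3\log|\mathcal A|}{T}+\frac{H}{2B}\sum_nq_n^2 .
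$$

*With exact advantages, the bound holds without the expectation and without the last term.*

The proof is in Appendix C. Treating the averaged advantage as a generic approximation of the advantage in the mean MDP would give a floor of order $H\Gamma$. We avoid the extra factor by showing that it is the exact advantage for a reward perturbed by at most $2\Gamma/H$.

**Remark 3.** Take equal weights and $\varepsilon\le H/N$. A uniformly chosen iterate has expected gap at most $12\Gamma+\varepsilon$ after $O(H^3\log|\mathcal A|/\varepsilon)$ rounds. This uses $O(H^4\log|\mathcal A|/(N\varepsilon^2))$ rollouts per agent and state-action pair. If $\mu_n(s)\ge\mu_{\min}>0$, as in [5], a start at $s$ can be obtained from at most $1/\mu_{\min}$ ordinary resets on average. The dependence on the accuracy is thus $1/(N\varepsilon^2)$, compared with $1/(N\varepsilon^3)$ for the unregularized method of [5].

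### C. The Deployed Policy

Update (4) ignores the visitation frequencies, so it need not be an ascent step for $\eta$. The deployed policy instead uses the weights $\omega(s)=\rho_n^{\pi^t}(s)/H$. It switches to the exploring policy whenever that policy is better by more than a tolerance $\tau$.

**Algorithm 1** (Twin-FedKL, tabular case).
*Input:* a positive policy $\pi^0$, the uniform policy $\sigma^0$, and $\tau>0$. In each round $t=0,1,\dots$:

1. The server broadcasts $\pi^t$ and $\sigma^t$.
2. Using (3), agent $n$ computes the maximizer $\sigma_n^{t+1}$ of $h_n(\cdot\,;\sigma^t,1)$ and the maximizer $\pi_n^{t+1}$ of $h_n(\cdot\,;\pi^t,\rho_n^{\pi^t}/H)$.
3. Agent $n$ uploads these two policies and the numbers $\eta_n(\sigma^t)$ and $\eta_n(\pi^t)$.
4. The server sets $\sigma^{t+1}=\sum_nq_n\sigma_n^{t+1}$.
5. If $\eta(\sigma^t)>\eta(\pi^t)+\tau$, the server sets $\pi^{t+1}=\sigma^t$. Otherwise it sets $\pi^{t+1}=\sum_nq_n\pi_n^{t+1}$.

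As in the theory of [1], the local quantities in Algorithm 1 are exact.

**Theorem 3** (Main result). *For every system, Algorithm 1 has the following properties.*

*(a) $\eta(\pi^{t+1})\ge\eta(\pi^t)$ for all $t$, with strict inequality unless $\pi^t$ is a stationary point of $\eta$.*

*(b) For all $T\ge1$,*

$$
\eta^*-\eta(\pi^T)\le12\,\Gamma+\tau+\frac{8\log|\mathcal A|}{(1-\gamma)^3\,T}.
$$

*(c) The whole sequence $(\pi^t)$ converges, and its limit is a stationary point of $\eta$.*

Appendix D contains the proof. Part (a) retains the monotonicity of [1]. Part (b) adds a guarantee for the last iterate that involves neither the number of states nor a distribution mismatch coefficient. Part (c) concerns the true objective rather than a penalized one, and it does not require the states to be reachable. The tolerance $\tau$ may be arbitrarily small, and the algorithm does not need to know $\Gamma$.

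## V. Optimality of the Heterogeneity Level

We now show that the term $\Gamma$ cannot be improved, except for its constant.

**Theorem 4.** *Fix rational numbers $\gamma\in[1/2,1)$, $\epsilon^\mu\in[0,1/4]$, $\epsilon^P\in[0,1/(2H)]$ and $\epsilon^R\in[0,1/2]$ such that*

$$
\Gamma=H(\epsilon^\mu+\gamma H\epsilon^P)(\epsilon^R+\gamma H\epsilon^P)>0 .
$$

*Consider systems with two actions and two equally weighted agents, each having exactly these deviations.*

*(a) Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always returns a stationary policy with $\eta(\pi)\ge\eta^*_{\rm st}-\Gamma/324$, even when it is given both MDPs in full.*

*(b) In one such system, $\eta^*-\eta^*_{\rm st}\ge\Gamma/9$.*

The proof is in Appendix E. Part (a) holds against the weaker, stationary benchmark, and part (b) needs no complexity assumption. Labbi et al. [5] observed that stationary policies can be suboptimal in FRL. Theorems 1 and 4(b) show that the worst such loss lies between $\Gamma/9$ and $4\Gamma$.

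**Corollary 1.** *Fix rational $\gamma\in[1/2,1)$ and $\epsilon^\mu,\epsilon^P,\epsilon^R\in[0,1]$, and suppose $\mathrm P\ne\mathrm{NP}$. Over systems whose deviations are at most these values, the best bound on $\eta^*_{\rm st}-\eta(\pi)$ achievable in polynomial time is, up to universal constants,*

$$
H\min\big\{1,\ (\epsilon^\mu+H\epsilon^P)(\epsilon^R+H\epsilon^P)\big\}.
$$

*Proof.* For the upper bound, solve the mean MDP by linear programming, and use Theorem 1 together with $0\le\eta\le H$. For the lower bound, assume the displayed quantity is positive. Apply Theorem 4(a) with deviations $\epsilon^\mu/4$, $\min\{\epsilon^P,1/H\}/2$ and $\epsilon^R/2$. If $H\epsilon^P\le1$, the two factors of the resulting $\Gamma/H$ are at least $(\epsilon^\mu+H\epsilon^P)/4$ and $(\epsilon^R+H\epsilon^P)/4$. Otherwise both are at least $1/4$. ∎

## VI. Conclusion

The cost of heterogeneity in tabular FRL is a product of two deviations. A KL-penalized averaging method attains this cost while improving monotonically and converging to a stationary point. For $\gamma\ge1/2$, no polynomial-time method improves on it by more than a constant factor unless $\mathrm P=\mathrm{NP}$. We do not claim that the constants or the powers of $H$ in the convergence rate are optimal. Monotonicity is proved only for exact local evaluation. Function approximation, partial participation and repeated local evaluation within a round are left open.

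## Appendix A: Proof of Theorem 1

Write $(PV)(s,a)=\sum_{s'}P(s'|s,a)V(s')$. For distributions $p,p'$ and a function $f$, we repeatedly use

$$
|\langle p-p',f\rangle|\le D_{TV}(p\|p')\,(\max f-\min f).\tag{5}
$$

**Lemma 1.** *(i) For every history-dependent policy $\pi$, $\sum_{s,a}|\rho_n^\pi(s,a)-\bar\rho^\pi(s,a)|\le2Hx_n$.*

*(ii) For $V:\mathcal S\to[0,H]$, the function $e_{n,V}=R_n-\bar R+\gamma(P_n-\bar P)V$ satisfies $\|e_{n,V}\|_\infty\le y_n$ and $\sum_nq_ne_{n,V}=0$.*

*Proof.* Run $\pi$ in MDP $n$ and in the mean MDP, coupling the initial states optimally. While the histories agree, use the same action and couple the next states optimally. The histories differ by time $t$ with probability at most $\min\{1,\epsilon_n^\mu+t\epsilon_n^P\}$. The two laws of $(s_t,a_t)$ are within twice this number in $\ell_1$. Summing with $\sum_t\gamma^t=H$ and $\sum_tt\gamma^t=\gamma H^2$ gives (i). Part (ii) follows from (5) and the definition of the mean MDP. ∎

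*Proof of Theorem 1.* For any history-dependent $\pi$ and any $V:\mathcal S\to[0,H]$, telescoping $\gamma^tV(s_t)$ along a trajectory gives

$$
\eta_n(\pi)=\langle\mu_n,V\rangle+\langle\rho_n^\pi,\ b_V+e_{n,V}\rangle,\tag{6}
$$

where $b_V(s,a)=\bar R(s,a)+\gamma(\bar PV)(s,a)-V(s)$. Average over $n$, and subtract $\sum_nq_n\langle\bar\rho^\pi,e_{n,V}\rangle=0$:

$$
\eta(\pi)=\langle\bar\mu,V\rangle+\sum_nq_n\langle\rho_n^\pi,b_V\rangle+\sum_nq_n\langle\rho_n^\pi-\bar\rho^\pi,e_{n,V}\rangle .
$$

By Lemma 1, the last sum has absolute value at most $2\Gamma$.

If $\pi$ is stationary, take $V=\bar V^\pi$. Then $\sum_a\pi(a|s)b_V(s,a)=0$ for every $s$, so the middle sum vanishes. This gives $|\eta(\pi)-\bar\eta(\pi)|\le2\Gamma$.

For general $\pi$, take $V=\bar V^*$. Then $b_V\le0$, so $\eta(\pi)\le\bar\eta^*+2\Gamma$. The last claim of the theorem combines these two bounds. ∎

## Appendix B: Proof of Proposition 1

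Take equal weights, states $s_1,s_2,s_3$ and actions $0,1$.

- The state $s_3$ is absorbing and pays nothing.
- At $s_1$, action $0$ pays $\epsilon/2$ and leads to $s_3$. Action $1$ pays nothing and leads to $s_2$.
- At $s_2$, both actions lead to $s_3$. Action $0$ pays the two agents $(\epsilon,0)$, and action $1$ pays them $(0,3\epsilon)$.
- Both agents start at $s_1$ with probability $1-\epsilon$. Otherwise agent 1 starts at $s_2$ and agent 2 starts at $s_3$.

Then $x_n=\epsilon/2$ and $y_n=3\epsilon/2$, so $\Gamma=3\epsilon^2/2$. With $u=\pi(1|s_1)$ and $v=\pi(1|s_2)$, direct evaluation gives

$$
\eta(u,v)-\eta(0,0)=\frac{\epsilon(1-\epsilon)}2\,u\Big(v-\frac12\Big)-\frac{\epsilon^2}2\,v .
$$

This is negative when $v<1/2$ and $(u,v)\ne(0,0)$, so $(0,0)$ is a strict local maximizer. At $(1,1)$ it equals $\epsilon(1-3\epsilon)/4\ge\epsilon/8$. ∎

## Appendix C: Proof of Theorem 2

**Lemma 2.** *For a stationary policy $\sigma$, let $\hat V=\sum_nq_nV_n^\sigma$ and $\hat Q=\sum_nq_nQ_n^\sigma$. Then:*

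*(i) $\hat Q=\bar R+c+\gamma\bar P\hat V$ for a function $c$ with $\|c\|_\infty\le2\Gamma/H$;*

*(ii) $\hat V\le\bar V^*+2\Gamma$ at every state;*

*(iii) $\eta(\sigma)\ge\langle\bar\mu,\hat V\rangle-2\Gamma$.*

*Proof.* Apply (6) with $V=\bar V^\sigma$ and a point mass in place of $\mu_n$. Since all values lie in $[0,H]$, this yields

$$
\|V_n^\sigma-\bar V^\sigma\|_\infty\le H\min\{1,y_n\}.\tag{7}
$$

Averaging the equations $Q_n^\sigma=R_n+\gamma P_nV_n^\sigma$ gives the identity in (i) with

$$
c=\gamma\sum_nq_n(P_n-\bar P)V_n^\sigma=\gamma\sum_nq_n(P_n-\bar P)(V_n^\sigma-\bar V^\sigma).
$$

Put $\kappa_n=\gamma H\epsilon_n^P$. By (5) and (7), $\|c\|_\infty\le2\sum_nq_n\kappa_n\min\{1,y_n\}$. If $\kappa_n\le1$, then $\kappa_n\le x_n$. If $\kappa_n>1$, then $x_n=1$ and $\kappa_n\le y_n$. In both cases $\kappa_n\min\{1,y_n\}\le x_ny_n$, which proves (i).

Since $\hat V(s)=\sum_a\sigma(a|s)\hat Q(s,a)$, part (i) says that $\hat V$ is the value of $\sigma$ under kernel $\bar P$ and reward $\bar R+c$. Hence $\hat V\le\bar V^\sigma+H\|c\|_\infty\le\bar V^*+2\Gamma$, which is (ii).

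Finally,

$$
\eta(\sigma)-\langle\bar\mu,\hat V\rangle=\sum_nq_n\langle\mu_n-\bar\mu,\ V_n^\sigma-\bar V^\sigma\rangle .
$$

By (5), (7) and $\epsilon_n^\mu\le x_n$, its absolute value is at most $2\Gamma$. ∎

*Proof of Theorem 2.* The first step applies the analysis of the Prod algorithm [14] at each state, in the manner of [15]. The second step bounds the quadratic term of that analysis by the optimality gap itself.

*Step 1: regret at each state.* Let $a^*(\cdot)$ be a deterministic policy that is optimal at every state of the mean MDP, and let $P^*$ be its transition matrix there. Put

$$
u_t(s)=\sum_nq_nA_n^{\sigma^t}(s,a^*(s)),
$$

and let $\tilde u_t(s)$ be the estimate used in the update. Both lie in $[-H,H]$.

Given the past, the estimate of each agent is an unbiased average of $B$ independent variables in $[-H,H]$, and the agents are independent. So $\tilde u_t(s)$ has conditional mean $u_t(s)$ and conditional variance at most $\nu=H^2\sum_nq_n^2/B$. In the exact case take $\nu=0$.

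By (4),

$$
1\ge\sigma^T(a^*(s)|s)=|\mathcal A|^{-1}\prod_{t<T}\big(1+\lambda\tilde u_t(s)\big).
$$

Take logarithms, use $\log(1+w)\ge w-w^2$ for $|w|\le1/2$, and take expectations. For every $s$,

$$
\frac1T\sum_{t<T}\mathbb E\,u_t(s)\le\frac{\log|\mathcal A|}{\lambda T}+\lambda\nu+\frac\lambda T\sum_{t<T}\mathbb E\,u_t(s)^2 .\tag{8}
$$

*Step 2: bounding both sides.* Let $\hat V_t$ and $c_t$ be given by Lemma 2 for $\sigma^t$. Set $W_t=\bar V^*-\hat V_t+2\Gamma$, which is nonnegative by Lemma 2(ii). Lemma 2(i) and the Bellman equation for $\bar V^*$ give

$$
u_t=(I-\gamma P^*)W_t-r_t,\qquad r_t(s)=\frac{2\Gamma}H-c_t(s,a^*(s))\in\Big[0,\frac{4\Gamma}H\Big].\tag{9}
$$

Let $W=T^{-1}\sum_{t<T}\mathbb E\,W_t$ and $m=\max_sW(s)$. At a state where this maximum is attained, (9) shows that the left side of (8) is at least $(m-4\Gamma)/H$.

Since $W_t\ge0$, (9) also gives, at every state,

$$
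u_t^2\le H|u_t|\le H(W_t+P^*W_t)+4\Gamma .
$$

Thus $T^{-1}\sum_{t<T}\mathbb E\,u_t(s)^2\le2Hm+4\Gamma$. Insert both estimates into (8), multiply by $H$, and use $\lambda=1/(4H^2)$:

$$
m-4\Gamma\le\frac{4H^3\log|\mathcal A|}T+\frac\nu{4H}+\frac m2+\frac\Gamma H .
$$

As $H\ge1$, it follows that

$$
m\le10\Gamma+\frac{8H^3\log|\mathcal A|}T+\frac\nu{2H}.
$$

*Step 3: the global objective.* By Theorem 1 and Lemma 2(iii),

$$
\eta^*-\eta(\sigma^t)\le\langle\bar\mu,\bar V^*-\hat V_t\rangle+4\Gamma=\langle\bar\mu,W_t\rangle+2\Gamma .
$$

The expected average of the right side is at most $m+2\Gamma$, which is the claimed bound. ∎

## Appendix D: Proof of Theorem 3

All iterates are positive. By (1) and (3), a round without a switch performs

$$
\pi^{t+1}(a|s)=\pi^t(a|s)\big(1+\lambda g^{\pi^t}(s,a)\big),\qquad|\lambda g^{\pi^t}|\le1/4 .\tag{10}
$$

**Lemma 3.** *Let $\pi$ be positive and $\pi'=\pi\,(1+\lambda g^\pi)$. With square roots taken entrywise,*

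$$
\eta(\pi')-\eta(\pi)\ge\frac H\lambda\,\big\|\sqrt{\pi'}-\sqrt\pi\big\|_2^2 .
$$

*Proof.* We first derive, for each agent, a form of the lower bound in [12]. Put $\ell=\log(\pi'/\pi)$, which is bounded. The likelihood ratio of a trajectory up to $a_t$ is

$$
\exp\Big(\sum_{j\le t}\ell(s_j,a_j)\Big)\ge1+\sum_{j\le t}\ell(s_j,a_j).
$$

Rewards are nonnegative, so

$$
\begin{aligned}
\eta_n(\pi')-\eta_n(\pi)&\ge\sum_t\gamma^t\sum_{j\le t}\mathbb E_{\pi,\mu_n,P_n}\big[\ell(s_j,a_j)R_n(s_t,a_t)\big]\\
&=\sum_{s,a}\rho_n^\pi(s)\,\pi(a|s)\,Q_n^\pi(s,a)\,\ell(s,a).
\end{aligned}
$$

Write $Q_n^\pi=A_n^\pi+V_n^\pi$. At each state, $\sum_a\pi\ell=-D_{KL}(\pi\|\pi')\le0$ and $\rho_n^\pi(s)V_n^\pi(s)\le H^2\le H/\lambda$. Averaging over $n$ therefore gives

$$
\eta(\pi')-\eta(\pi)\ge\frac H\lambda\sum_{s,a}\pi\,(1+\lambda g^\pi)\,\ell=\frac H\lambda\sum_sD_{KL}\big(\pi'(\cdot|s)\|\pi(\cdot|s)\big).
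$$

Finally, $-\log w\ge1-w$ implies $D_{KL}(p'\|p)\ge2-2\sum_a\sqrt{p_ap'_a}=\|\sqrt{p'}-\sqrt p\|_2^2$. ∎

*Proof of (a).* A switch increases $\eta$ by more than $\tau$. In any other round, Lemma 3 gives a strict increase unless $\pi^{t+1}=\pi^t$. In that case $g^{\pi^t}=0$ by (10), so $\pi^t$ is a stationary point.

*Proof of (b).* In both branches of step 5, $\eta(\pi^{t+1})\ge\eta(\sigma^t)-\tau$. By (a), $\eta(\pi^T)\ge\max_{t<T}\eta(\sigma^t)-\tau$. The exact case of Theorem 2 gives the claim.

*Proof of (c).* We use the finite-length argument of Absil, Mahony and Andrews [16], in the square-root coordinates that are classical for replicator dynamics [17].

Since $0\le\eta\le H$, there are at most $H/\tau$ switches. Discard the rounds up to the last one, so that (10) always holds.

For $z\in\mathbb R^{\mathcal S\times\mathcal A}$ with no zero row, let $\pi_z(a|s)=z_{sa}^2/\sum_bz_{sb}^2$ and $F(z)=\eta(\pi_z)$. The function $F$ is real analytic, because $I-\gamma P$ is invertible for every stochastic matrix $P$. If the rows of $z$ have unit norm, the policy gradient theorem gives

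$$
\frac{\partial F}{\partial z_{sa}}=2H\,z_{sa}\,g^{\pi_z}(s,a).
$$

Set $z^t=\sqrt{\pi^t}$. For $|w|\le1/4$ we have $|\sqrt{1+w}-1|\ge|w|/3$, so (10) yields $\|z^{t+1}-z^t\|_2\ge\frac\lambda{6H}\|\nabla F(z^t)\|_2$. Together with Lemma 3,

$$
F(z^{t+1})-F(z^t)\ge\tfrac16\,\|\nabla F(z^t)\|_2\,\|z^{t+1}-z^t\|_2 .\tag{11}
$$

The points $z^t$ lie in a compact product of spheres, so they have a limit point $z^\infty$. By monotonicity, $\Delta_t=F(z^\infty)-F(z^t)$ decreases to $0$. If some $\Delta_t=0$, Lemma 3 shows that the sequence is constant from then on. Assume therefore that all $\Delta_t>0$.

Since $F$ is analytic, the Łojasiewicz gradient inequality (see [16]) provides $r,K>0$ and $\theta\in(0,1)$ such that

$$
\|\nabla F(z)\|_2\ge K\,|F(z)-F(z^\infty)|^\theta\quad\text{whenever }\|z-z^\infty\|_2<r .
$$

If $z^t$ lies in this ball, concavity of $w\mapsto w^{1-\theta}$ and (11) give

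$$
\Delta_t^{1-\theta}-\Delta_{t+1}^{1-\theta}\ge(1-\theta)\Delta_t^{-\theta}(\Delta_t-\Delta_{t+1})\ge\frac{(1-\theta)K}6\,\|z^{t+1}-z^t\|_2 .\tag{12}
$$

Choose $t_0$ with

$$
\|z^{t_0}-z^\infty\|_2+\frac{6\,\Delta_{t_0}^{1-\theta}}{(1-\theta)K}<r .
$$

Summing (12) shows by induction that all later iterates stay in the ball, and that $\sum_t\|z^{t+1}-z^t\|_2<\infty$. Thus $\pi^t$ converges to a policy $\pi^\infty$.

Suppose that $g^{\pi^\infty}(s,a)>0$ for some pair. The map $\pi\mapsto g^\pi$ is continuous. By (10), the positive number $\pi^t(a|s)$ is then eventually multiplied in every round by at least a fixed factor greater than one. This contradicts $\pi^t(a|s)\le1$. Hence $g^{\pi^\infty}\le0$. ∎

## Appendix E: Proof of Theorem 4

We reduce from Max-Cut. Håstad [18] proved that, for every fixed $c>16/17$, it is NP-hard to find a cut of weight at least $c$ times the maximum in a graph with nonnegative edge weights. Normalize the weights so that $\sum_ew_e=1$. A random cut shows that the maximum cut weight satisfies $\mathrm{OPT}\ge1/2$.

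*Construction.* Label the agents by $\iota\in\{\pm1\}$ and the actions by $\pm1$. The indices $j,k,l$ also range over $\{\pm1\}$. The states are a state $o$, two states $(e,j)$ for each edge $e$, the vertices $v$, two states $o_k$, and two absorbing states $f_l$. Agent $\iota$ has the following MDP.

- It starts at $o$ with probability $1/2$, and at $(e,j)$ with probability $w_e(1/4+\iota j\epsilon^\mu)$.
- At $o$, under either action, it stays with probability $\gamma$ and moves to $(e,j)$ with probability $w_e\big(\frac{1-\gamma}2+\iota j\epsilon^P\big)$.
- At $(e,j)$, the two actions lead to the two endpoints of $e$.
- At a vertex, action $k$ leads to $o_k$.
- At $o_k$, under either action, it stays with probability $\gamma$ and moves to $f_l$ with probability $\frac{1-\gamma}2+\iota kl\epsilon^P$.
- The reward is $\frac12+\iota k\epsilon^R$ at $o_k$, $\frac{1+l}2$ at $f_l$, and $\frac12$ elsewhere.

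The parameter ranges make all probabilities and rewards valid, and the system has polynomial size. Both agents have deviations exactly $\epsilon^\mu,\epsilon^P,\epsilon^R$. Put $x=\epsilon^\mu+\gamma H\epsilon^P<1$ and $y=\epsilon^R+\gamma H\epsilon^P$, so that $\Gamma=Hxy$.

*Values.* Subtract $1/2$ from all rewards, which lowers every return by $H/2$. The value of $f_l$ is then $lH/2$, and

$$
V_\iota(o_k)=\iota k\epsilon^R+\gamma^2V_\iota(o_k)+\iota k\,\gamma H\epsilon^P .
$$

Hence $V_\iota(o_k)=\iota kY$, where $Y=Hy/(1+\gamma)$.

For a stationary policy $\pi$, let $\xi_v=\pi(+1|v)-\pi(-1|v)\in[-1,1]$. Let $\xi_{e,j}$ be the expectation of $\xi_v$ over the endpoint $v$ chosen at $(e,j)$. Then $V_\iota(e,j)=\iota\gamma^2Y\xi_{e,j}$.

*Visitation frequencies.* We have $\rho_\iota(o)=\frac12\sum_t\gamma^{2t}=\frac H{2(1+\gamma)}$. It follows that

$$
\rho_\iota(e,j)=w_e(C+\iota jX),\qquad X=\epsilon^\mu+\frac{\gamma H\epsilon^P}{2(1+\gamma)}\ge\frac x{2(1+\gamma)},
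$$

where $C$ depends only on $\gamma$.

*The objective.* Almost every trajectory visits exactly one edge state and earns no shifted reward before it. So the shifted return of agent $\iota$ is $\sum_{e,j}\rho_\iota(e,j)V_\iota(e,j)$. Averaging over $\iota$ cancels the terms containing $C$ and leaves

$$
\eta(\pi)=\frac H2+\Lambda\sum_ew_e\,\frac{\xi_{e,+1}-\xi_{e,-1}}2,\qquad\Lambda=2\gamma^2XY\ge\frac{\gamma^2\,\Gamma}{(1+\gamma)^2}\ge\frac\Gamma9 .\tag{13}
$$

*Proof of (a).* Given a maximum cut, set $\xi_v=\pm1$ according to the side of $v$. At $(e,j)$, choose an endpoint that maximizes $j\xi_v$. By (13), $\eta^*_{\rm st}\ge H/2+\Lambda\,\mathrm{OPT}$.

Conversely, let $\pi$ be any stationary policy. For an edge $e=\{u,v\}$, both $\xi_{e,+1}$ and $\xi_{e,-1}$ lie between $\xi_u$ and $\xi_v$, so $\xi_{e,+1}-\xi_{e,-1}\le|\xi_u-\xi_v|$. A threshold drawn uniformly from $[-1,1]$ separates $\xi_u$ from $\xi_v$ with probability $|\xi_u-\xi_v|/2$. Hence the best threshold cut has weight at least $(\eta(\pi)-H/2)/\Lambda$. This cut can be found in polynomial time by sorting the $\xi_v$.

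If $\eta(\pi)\ge\eta^*_{\rm st}-\Gamma/324$, then the cut has weight at least

$$
\mathrm{OPT}-\frac1{36}\ge\frac{17}{18}\,\mathrm{OPT}.
$$

Since $17/18>16/17$, a polynomial-time algorithm for finding such a policy would imply $\mathrm P=\mathrm{NP}$.

*Proof of (b).* Apply the construction to a single vertex with a loop. Every stationary policy has $\xi_{e,+1}=\xi_{e,-1}$, so its return is $H/2$. A history-dependent policy can remember $j$ and play $k=j$ at the vertex. The computation of (13) then applies with $\xi_{e,j}=j$ and gives the return $H/2+\Lambda\ge H/2+\Gamma/9$. ∎

**Remark 4.** In this construction $\bar\eta\equiv H/2$, while for a single edge (13) takes both values $H/2\pm\Lambda$. This remains true when only the transitions differ. The error in Theorem 1 can therefore have either sign. In particular, the one-sided comparison $\sum_nq_nV_n^\pi\ge\bar V^\pi$ stated in [3, Lemma 1] does not hold in general, and it is not used here.
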